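# Inverse Reinforcement Learning as List Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) spends two resources: expert demonstrations and rollouts in the environment. Resets to expert states are known to make polynomially many rollouts sufficient. It has remained unclear how many demonstrations a given rollout budget requires, and whether a learner that explores globally could get by with far fewer. We answer both questions, up to small factors, for every class of deterministic policies that contains the expert, with no assumption on the dynamics. The answer is a list-learning dimension $d_K$ of the class. A learner with $M$ rollouts needs $\Omega(d_{2M+1}/\epsilon)$ demonstrations to come within $\epsilon$ of the expert. Conversely, at horizon $T$, local search around the demonstrations needs $O((d_K+1)\log^2T/\epsilon)$ of them, beyond those that estimate the expert's value, and quasi-polynomially many rollouts. Polynomially many suffice if $\log^2T$ is replaced by $T^\alpha$ for any fixed $\alpha>0$. For finite classes $\Pi$ of possibly stochastic policies, we determine the worst-case number of demonstrations with its leading constant, $(1+o(1))\log|\Pi|/(\epsilon\log M)$, and attain it without resets. Finally, we show that $M$ rollouts reduce quadratic compounding of errors by a factor of only $O(\log M)$.

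## 1. Introduction

Inverse reinforcement learning imitates an expert by finding a policy that does as well as the expert under every reward in some class (Abbeel & Ng, 2004; Syed & Schapire, 2007). Its appeal over behavioral cloning is that rollouts can stand in for demonstrations. With unlimited rollouts, the demonstrations only have to estimate the expert's value under each reward. The complexity of the policy class then stops mattering, and errors do not compound. The catch is that the learner has to solve reinforcement learning (RL) problems, which can take exponentially many rollouts.

Swamy et al. (2023) proposed to replace global exploration with local search from the expert's states. Their algorithms use polynomially many rollouts, but errors can again compound quadratically in the horizon. They asked whether one method can have both advantages, and whether resets can be removed. Their analysis also draws fresh expert states at will, so it does not count the demonstrations that local search consumes.

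All three issues are parts of one question: *for a given policy class and a given number of rollouts, how many demonstrations are needed?* Our answer rests on one observation: ***the demonstrations only have to narrow the expert's behavior down to a list that the learner can afford to try.***

We make four contributions.

**1. We characterize the trade-off for every deterministic policy class.** The number of demonstrations is governed by a dimension $d_K$, where the list size $K$ plays the role of the rollout budget (Theorems 3.2 and 3.3).

**2. We prove that local search is nearly optimal on every such class.** Whatever any algorithm can guarantee over all environments, our algorithm `SIEVE` guarantees with $O(\log^2T)$ times the demonstrations, plus a term independent of the class, and a quasi-polynomial increase in rollouts (Corollary 3.4). It collects its data without using rewards, value functions or exploration bonuses.

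**3. We find the exact worst-case exchange rate for finite classes.** The algorithm `REWEIGH` attains it with one non-adaptive batch of ordinary rollouts. The matching lower bound allows resets and adaptivity (Corollary 3.7).

**4. We show that polynomial interaction cannot prevent compounding.** For time-varying policies over any nontrivial base class, the quadratic term survives up to a factor logarithmic in the number of rollouts (Theorem 4.1).

These results count samples. We make no claim about running time.

## 2. Related Work

Reset-based IRL builds on policy search with an exploration distribution (Kakade & Langford, 2002; Bagnell et al., 2003). Ren et al. (2024) replace resets with training on expert data, under assumptions on value functions or models. Espinosa-Dice et al. (2025) handle misspecification under a completeness condition. Sharp demonstration bounds are known for tabular problems (Rajaraman et al., 2020, 2021), and Xu et al. (2023) also bound the interaction needed there. For general finite classes, Foster et al. (2024) show that cloning from $N$ demonstrations has normalized gap $O(\log|\Pi|/N)$ for deterministic experts and $O(\sqrt{\log|\Pi|/N})$ for stochastic ones.

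Combinatorial characterizations exist at the two ends of the trade-off. Without rollouts, the cost of reproducing an entire autoregressive trace is controlled by the DS dimension (Z. Li, 2026). Without demonstrations, policy search with a simulator is controlled by the spanning capacity (Jia et al., 2023), and G. Li et al. (2026) give the corresponding minimax rates without a simulator. We know of no characterization in between.

Our dimension is the list version (Charikar & Pabbaraju, 2023) of the DS dimension (Daniely & Shalev-Shwartz, 2014), applied to trajectories. We use the Sauer lemma that Hanneke et al. (2026) proved for it. Existing list learners, including the optimal one of Pabbaraju (2026), do not solve our problem. They take the unlabeled example as input, and here that example is an exponentially large tree of counterfactual transitions. Our main technical contribution is a list learner that sees very little of the tree. It borrows trajectory trees from Kearns et al. (1999) and recursive doubling from Savitch (1970). Its potential function is in the spirit of the weighted counting argument of Alon et al. (2021).

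The analysis of `REWEIGH` assembles known parts. Chen et al. (2025) show that likelihood training covers the demonstrator, and identify the $1/\log M$ improvement that comes from $M$ attempts. Joshi et al. (2025) give optimal pass@$k$ bounds for contextual bandits, and Wagenmaker et al. (2025) advocate posterior cloning for coverage. We combine the mixture bound of Yang & Barron (1999) with truncated importance sampling (Ionides, 2008). What is new is that this combination is optimal among all interactive learners, including its constant.

## 3. Demonstrations and Rollouts in Inverse RL

### 3.1 Inverse RL as Game Solving on a Budget

Let $\mathcal S$ be a countable set of states, $\mathcal A\supseteq\{0,1\}$ a finite set of actions, and $T\ge2$ the horizon. A *history* of depth $t\le T$ is a sequence $h=(s_1,a_1,\dots,s_t,a_t)$. An *environment* assigns a next-state distribution $P(\cdot\mid h)$ to each history. A *trajectory* $\xi$ is a history of depth $T$ together with a final state $s_{T+1}$.

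Every Markov decision process (MDP) is an environment, and every environment is an MDP over histories. Policies may use the whole history or only a feature of it, such as the last state. We assume that $\mathcal S$ contains two terminal states, $\mathsf{goal}$ and $\mathsf{fail}$, and that every policy in our class plays $0$ once either has appeared.

The learner knows a countable policy class $\Pi$ containing the expert $\pi_E$, and a finite class $\mathcal F$ of rewards $f(\xi)\in[0,1]$. Per-step rewards fit this format after averaging over time. Write $J(\pi,f)$ for the expected reward and

$$\mathrm{Gap}(\pi)=\max_{f\in\mathcal F}\;J(\pi_E,f)-J(\pi,f).$$

The learner gets $N$ independent demonstrations and at most $M$ rollouts. In the *trace model*, rollouts begin at the start of an episode. In the *reset model*, they may also begin at any point of a demonstration or an earlier rollout. A reset to a freshly drawn expert state is charged as a demonstration.

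Both of our algorithms build estimates $\hat J(\pi,f)$, average each $f$ over demonstrations to get $\hat J_E(f)$, and return

$$\hat\pi\in\arg\min_{\pi\in\Delta(\Pi)}\max_{f\in\mathcal F}\;\hat J_E(f)-\hat J(\pi,f).\tag{1}$$

Here a mixture draws one policy per episode, and $\hat J$ is extended linearly. The difficulty lies in collecting the data for $\hat J$.

Until Section 3.3, policies in $\Pi$ are deterministic. A policy *follows* a history if it would take every action in it. A *fork* is a set of histories, any two of which agree up to some state and take different actions there. A policy follows at most one member of a fork.

**Definition 3.1.** For $K\ge1$, let $d_K$ be the supremum of all $n$ for which there are forks $C_1,\dots,C_n$ and a nonempty set $H\subseteq C_1\times\dots\times C_n$ such that:

1. for each tuple in $H$, one policy in $\Pi$ follows all of its histories;
2. for each tuple in $H$ and each $i$, at least $K$ other tuples in $H$ differ from it only in coordinate $i$.

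Informally, there are $d_K$ situations in each of which more than $K$ behaviors remain possible, even after the expert has been seen in all the others. The sequence $d_K$ is nonincreasing in $K$. Let $r_{\mathsf{goal}}(\xi)=\mathbf 1[s_{T+1}=\mathsf{goal}]$.

**Theorem 3.2 (Inverse RL Lower Bound).** *Let $r_{\mathsf{goal}}\in\mathcal F$. For every learner in the reset model, there are an environment and an expert in $\Pi$ such that*

$$\mathbb E\,\mathrm{Gap}\ \ge\ \frac1{2e}\min\Big\{1,\frac{d_{2M+1}}{N+1}\Big\}.$$

*If $d_1>2(N+M)$, there are an environment and an expert with $\mathbb E\,\mathrm{Gap}\ge1/4$.* [Proof: A.2]

We now give an algorithm that nearly matches this bound.

### 3.2 Method 1: Local Search with Learned Pruning

A *tree* $z$ fixes an independent draw $z(h)\sim P(\cdot\mid h)$ for every history $h$. Its root is the empty history, and the children of a node $h$ are $(h,z(h),a)$ for $a\in\mathcal A$. The expert traces a path $h_0(z),\dots,h_T(z)$ in it.

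A demonstration reveals this path in a fresh tree. Given the path, the remaining entries of the tree are still independent draws from $P$. The learner can therefore reveal them as needed. Each such *probe* is a one-step rollout from a reset, and its result is cached.

We want a procedure that probes a new tree and returns a short list of paths that includes the expert's. Learning to prune one timestep after another would take $T$ batches of demonstrations. Resets let us work on all timesteps at once. Suppose that, from any node on the expert's path, we can list $W$ candidates for the next $w$ steps. Doing this twice gives $W^2$ candidates for the next $2w$ steps. One batch of demonstrations then teaches us to cut $W^2$ back to $W$, simultaneously for every starting time.

The pruning rule is as follows. Fix integers $K\ge1$ and $2\le b\le T$, and set

$$j=\lceil\log_bT\rceil,\qquad B=7d_K+1,\qquad n=\lceil9bjB/\epsilon\rceil,$$

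$$\lambda=(n+1)(T+1)K|\mathcal A|,\qquad W=\lambda^3.$$

Given sets of nodes $R_1,\dots,R_n$, a *selection* $\sigma$ chooses a subset of the indices and one node from $R_i$ for each chosen $i$. Let $|\sigma|$ be the number of chosen indices. Call $\sigma$ *feasible* for $V\subseteq\Pi$ if one policy in $V$ follows all of its nodes. Define

$$\Phi(V)=\sum_{\sigma\text{ feasible for }V}\lambda^{-2|\sigma|},\qquad V[h]=\{\pi\in V:\pi\text{ follows }h\}.\tag{2}$$

We keep a node if assuming that the expert follows it would not shrink $\Phi$ by much.

> **Algorithm 1: `SIEVE`**
>
> **Input:** demonstrations, $\Pi$, $\mathcal F$, the parameters above, a number of trees $m$.
>
> 1. Let $\mathrm{Search}_1(z,h)$ be the set of children of $h$, or $\{h\}$ if $h$ has depth $T$.
> 2. For $u=1,b,\dots,b^{j-1}$, and within that for $w=u,2u,\dots,(b-1)u$:
>    - Let $\mathrm{Cand}(z,h)=\bigcup_{g\in\mathrm{Search}_w(z,h)}\mathrm{Search}_u(z,g)$.
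>    - For $n$ fresh demonstrations with trees $z_i$, compute $R_i=\bigcup_{t=0}^T\mathrm{Cand}(z_i,h_t(z_i))$.
>    - Draw $\tau$ uniformly from $\{0,\dots,n-1\}$. Let $V$ be the set of policies that follow $\tau$ further fresh demonstrations.
>    - Let $G=\{h:\Phi(V[h])>\Phi(V)/\lambda\}$, with $\Phi$ as in (2).
>    - Let $\mathrm{Search}_{w+u}(z,h)$ be $\mathrm{Cand}(z,h)\cap G$ if this set has at most $W$ elements, and $\emptyset$ otherwise.
> 3. Run $\mathrm{Search}_{b^j}$ from the roots of $m$ fresh trees, and probe the final state of each returned path.
> 4. In each tree, score $(\pi,f)$ by $f(\xi)$ if $\pi$ follows a returned trajectory $\xi$, and by $0$ otherwise. Let $\hat J(\pi,f)$ be the average score.
> 5. Compute $\hat J_E$ from fresh demonstrations and **return** the solution of (1).

**Theorem 3.3 (`SIEVE` Upper Bound).** *Let $d_1<\infty$ and $\epsilon\in(0,1)$. For a suitable $m$, in every environment and for every expert in $\Pi$, `SIEVE` achieves $\mathbb E\,\mathrm{Gap}\le\epsilon$ with*

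$$N=O\Big((bj)^2\,\frac{d_K+1}{\epsilon}+\frac{\log(2|\mathcal F|)}{\epsilon^2}\Big),\qquad M=\Big(\frac{|\mathcal A|KT(d_1+1)}{\epsilon}\Big)^{O(j)}\log(2|\mathcal F|).$$

[Proof: A.4]

By Theorem 3.2, no finite budget suffices when $d_1=\infty$. Combining the two theorems gives a comparison with an arbitrary learner in which no dimension appears.

**Corollary 3.4 (Local Search Is Nearly Optimal).** *Let $\epsilon\le1/6$. Suppose some learner in the reset model, using $N_0$ demonstrations and $M_0$ rollouts, has expected gap at most $\epsilon$ for the single reward $r_{\mathsf{goal}}$, in every environment and for every expert in $\Pi$. Let $X=|\mathcal A|T(N_0+M_0+1)/\epsilon$. Then for every finite $\mathcal F$ and every $\alpha\in(0,1]$, `SIEVE` has expected gap at most $\epsilon$ with either of the following budgets.*

| Choice of $b$ | Demonstrations | Rollouts |
|---|---|---|
| $2$ | $O\big((N_0+\tfrac1\epsilon)\log^2T+\epsilon^{-2}\log(2\lvert\mathcal F\rvert)\big)$ | $X^{O(\log T)}\log(2\lvert\mathcal F\rvert)$ |
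| $\lceil T^{\alpha/2}\rceil$ | $O\big((N_0+\tfrac1\epsilon)\alpha^{-2}T^\alpha+\epsilon^{-2}\log(2\lvert\mathcal F\rvert)\big)$ | $X^{O(1/\alpha)}\log(2\lvert\mathcal F\rvert)$ |

[Proof: A.5]

**`SIEVE` vs. Cloning and RL.** Suppose the expert has a secret plan in $\{0,1\}^T$. From each of $v$ initial states it plays a fixed action string that differs from the plan in at most $c\ge1$ places. This class has $d_1\ge v$, so a learner without rollouts needs $\Omega(v/\epsilon)$ demonstrations. It has $d_K\ge1$ for $K<2^T$, so a learner without demonstrations needs $\Omega(2^T)$ rollouts. However, $d_K\le1$ for $K=(T+1)^{2c}$ (see A.5). For fixed $c$, `SIEVE` therefore needs only polynomially many rollouts and a number of demonstrations that does not depend on $v$.

### 3.3 Method 2: Cloning and Reweighting

We now allow stochastic policies and ask for the best guarantee in terms of $|\Pi|$. Write $\pi(\xi)$ for the product of the probabilities that $\pi$ assigns to the actions in $\xi$. Let $\Lambda=\log(2|\Pi||\mathcal F|)$ and $N\ge1$.

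> **Algorithm 2: `REWEIGH`**
>
> **Input:** demonstrations $\xi_1,\dots,\xi_N$, a finite class $\Pi$, $\mathcal F$, a budget $M$.
>
> 1. For $i=0,\dots,N-1$, let $q_i$ be the mixture over $\Pi$ with weights proportional to $\prod_{l\le i}\pi(\xi_l)$. Let $q$ be the average of the $q_i$.
> 2. Roll out $q$ for $M$ independent episodes.
> 3. With $\kappa=M/(N\Lambda)$, let $\hat J(\pi,f)$ be the average of $\min\{\pi(\xi)/q(\xi),\kappa\}\,f(\xi)$ over these episodes.
> 4. Compute $\hat J_E$ from $\xi_1,\dots,\xi_N$ and **return** the solution of (1).

**Theorem 3.5 (`REWEIGH` Upper Bound).** *If $M>eN\Lambda$, then in the trace model, in every environment,*

$$\mathbb E\,\mathrm{Gap}\ \le\ \frac{\log|\Pi|}{N\log\frac{M}{eN\Lambda}}+7\sqrt{\frac{\log(2|\mathcal F|)}N}.$$

[Proof: A.6]

The coefficient of the first term cannot be improved.

**Theorem 3.6 (Finite Class Lower Bound).** *Let $k\ge1$ and $\ell\le T$ be integers with $M+k<2^\ell$. There is a class of $2^{\ell k}$ deterministic stationary Markov policies such that every learner in the reset model has, on some MDP and for the reward $r_{\mathsf{goal}}$,*

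$$\mathbb E\,\mathrm{Gap}\ \ge\ (1-k^{-1/3})^2\Big(1-\frac{M+k}{2^\ell}\Big)\min\Big\{1,\frac kN\Big\}.$$

[Proof: A.7]

**Corollary 3.7 (Exchange Rate).** *Consider the worst case over policy and reward classes of at most the given sizes. The following hold in both the trace model and the reset model.*

*(a) If $2\le|\mathcal F|\le|\Pi|$ and $(eN\Lambda)^2\le M\le2^{T/2-3}$, the minimax expected gap is*

$$\Theta\Big(\min\Big\{1,\ \frac{\log|\Pi|}{N\log M}+\sqrt{\frac{\log|\mathcal F|}N}\Big\}\Big).$$

*(b) Fix $\epsilon\in(0,1)$ and $|\mathcal F|$. Let $|\Pi|\to\infty$ with $\log\log|\Pi|=o(\log M)$, $\log M=o(\log|\Pi|)$ and $M\le2^{T/2}$. The least number of demonstrations that achieves expected gap $\epsilon$ is*

$$N=(1+o(1))\,\frac{\log|\Pi|}{\epsilon\log M}.$$

[Proof: A.8]

In the regime of part (b), halving the number of demonstrations requires squaring the number of rollouts.

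## 4. The Price of Both Worlds

We return to the question of Swamy et al. (2023), in their setting of time-varying policies. Let $\Pi_0$ be a class of deterministic maps from states to actions, and let $\Pi=\Pi_0^T$. Suppose that $\Pi_0$ realizes all binary labelings of $v\ge1$ states, using policies that agree at one further state. With binary actions, VC dimension at least $v+1$ suffices.

Pay reward $1$ for each timestep spent at $\mathsf{goal}$, and let $J_{\mathrm{tot}}\in[0,T]$ be the expected total reward. As before, the environment may depend on more of the history than the policies see.

**Theorem 4.1 (Compounding Lower Bound).** *Let $\ell=\lceil\log_2(2M+2)\rceil\le T/2$. For every such $\Pi_0$ and every learner in the reset model, there are an environment and an optimal expert in $\Pi$ such that*

$$\mathbb E\big[J_{\mathrm{tot}}(\pi_E)-J_{\mathrm{tot}}(\hat\pi)\big]\ \ge\ \frac1{4e}\min\Big\{T,\ \frac{vT^2}{4\ell(N+1)}\Big\}.$$

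[Proof: A.9]

When $|\Pi_0|=2^v$ and $M\ge(eN\Lambda)^2$, Theorem 3.5 gives a total gap of

$$O\Big(\frac{vT^2}{N\log M}+T\sqrt{\frac{\log(2|\mathcal F|)}N}\Big),$$

so the quadratic term is tight. The second term is the familiar guarantee of IRL with unlimited interaction. The first moves from the $T^2$ of cloning to $T$ only as $\log M$ grows to order $T$. In particular, a gap of $\epsilon T$ for small $\epsilon$, from a number of demonstrations independent of $T$, requires exponentially many rollouts. This holds even though the reward is known.

There is no conflict with the polynomial bounds of Swamy et al. (2023). Their resets draw new expert states, and each such draw counts toward $N$.

## 5. Discussion

A budget of $M$ rollouts turns imitation into learning a list of roughly $M$ trajectories. On every deterministic class, local search around the demonstrations learns such a list with nearly the fewest demonstrations possible. In the worst case over finite classes, even resets are unnecessary.

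The characterization has some slack. We obtain either a polylogarithmic overhead in demonstrations or a polynomial overhead in rollouts, and we do not know whether both can hold at once. We also do not know whether the class-by-class result extends to the trace model or to stochastic experts.

All of our results assume that the expert lies in the class. The lower bounds are worst-case over environments, so known structure in the dynamics can still make exploration worthwhile. Lastly, both algorithms enumerate policies or their behaviors. Implementing the pruning rule with supervised learning oracles is the main step toward a practical method.

## A. Proofs

### A.1 Preliminary Lemmas

Call the forks and the set $H$ in Definition 3.1 a *witness* of size $n$. We use two facts about witnesses.

First, fixing the value of one coordinate gives a witness of size $n-1$. So witnesses exist for every finite $n\le d_K$.

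Second, we may assume that a witness contains no terminal state. Discard the histories that occur in no tuple. Any two remaining members of a fork are each followed by a policy in $\Pi$, so they take different actions before any terminal state appears. Cutting each history just before its first terminal state therefore preserves the witness.

**Lemma A.1 (Hanneke et al., 2026).** *Let $C_1,\dots,C_s$ be forks of size at most $L$, where $L\ge K$. The number of tuples in their product that are followed by a single policy in $\Pi$ is at most $K^s(sL+1)^{d_K}$.*

*Proof.* The main theorem of Hanneke et al. (2026) states the following. Let $H\subseteq[L]^s$, and let $d$ be the largest number of coordinates on which the projection of $H$ contains a nonempty set with property 2 of Definition 3.1. Then

$$|H|\le\sum_{i=0}^d\binom si(L-K)^iK^{s-i}.$$

For our set of tuples, $d\le d_K$. The sum is at most $K^s\sum_{i\le d}(sL)^i\le K^s(sL+1)^d$. ∎

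**Lemma A.2.** *Suppose $J^-(\pi,f)\le J(\pi,f)$ for all $\pi\in\Pi$ and $f\in\mathcal F$. Let*

$$e_0=\max_f\,[J(\pi_E,f)-J^-(\pi_E,f)],\quad e_1=\sup_{\pi,f}|\hat J(\pi,f)-J^-(\pi,f)|,\quad e_2=\max_f|\hat J_E(f)-J(\pi_E,f)|.$$

*The solution of (1) satisfies $\mathrm{Gap}(\hat\pi)\le e_0+2e_1+2e_2$. If $\hat J_E$ uses $N'$ demonstrations, then $2\,\mathbb Ee_2\le\sqrt{2\log(2|\mathcal F|)/N'}$.*

*Proof.* Using $J^-\le J$, and then the fact that $\pi_E$ is a candidate in (1),

$$\begin{aligned}\mathrm{Gap}(\hat\pi)&\le\max_f\,[\hat J_E(f)-\hat J(\hat\pi,f)]+e_1+e_2\\&\le\max_f\,[\hat J_E(f)-\hat J(\pi_E,f)]+e_1+e_2\ \le\ e_0+2e_1+2e_2.\end{aligned}$$

The last claim is Hoeffding's maximal inequality. ∎

### A.2 Proof of Theorem 3.2

**The environment.** Take a witness of size $n$ for list size $K$, without terminal states, and let $p\le1/n$. Draw $\theta$ uniformly from $H$, and let the expert be a policy that follows $\theta$.

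Each episode uses index $i\in[n]$ with probability $p$. With the remaining probability it shows $\mathsf{goal}$ throughout. Under index $i$, while the history is a proper prefix of a member of $C_i$, the environment emits the next state of that member. This state is well defined because $C_i$ is a fork. At the first history that is not such a prefix, the environment moves permanently to $\mathsf{goal}$ if that history is $\theta_i$, and to $\mathsf{fail}$ otherwise. The expert always reaches $\mathsf{goal}$, so the gap is at least the learner's failure probability.

**Reduction to queries.** Tell the learner the witness and the index of each demonstration. A demonstration with index $i$ reveals only $\theta_i$.

A rollout can be simulated with at most one query of the form "is $\theta_i=h$?". Indeed, from a starting point with no terminal state, the conditional law of the index does not depend on $\theta$. Given the index, only the choice between $\mathsf{goal}$ and $\mathsf{fail}$ does. A rollout from a terminal state needs no query. We treat a test episode of the output policy as one more query, whose index is drawn independently.

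**First claim.** Take $K=2M+1$, $n=\min\{d_K,N+1\}$ and $p=1/(N+1)$. Fix $i$. With probability $p(1-p)^N\ge p/e$, the test episode has index $i$ and no demonstration does. Condition on this event, on the other coordinates $\theta_{-i}$, and on all randomness other than $\theta$.

Then $\theta_i$ is uniform over at least $K+1$ values. Until a query at $i$ is answered "yes", the queries at $i$ follow a fixed sequence of length at most $M+1$. So the test episode succeeds with probability at most $(M+1)/(K+1)=1/2$. Summing over $i$, the expected gap is at least $np/(2e)$ on average over $\theta$, and hence for some $\theta$.

**Second claim.** Take $K=1$, $n=2(N+M)+1$ and $p=1/n$. Call $i$ *untouched* if no demonstration and no training query has index $i$. At least half of the indices are untouched.

Given $\theta_{-i}$ and all randomness other than $\theta$, whether $i$ is untouched does not depend on $\theta_i$. If it is untouched, the output policy does not depend on $\theta_i$ either. Since $\theta_i$ is uniform over at least two values, the output fails under index $i$ with probability at least $1/2$. The expected gap is thus at least $1/4$. ∎

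### A.3 The Pruning Lemma

**Lemma A.3.** *Fix an iteration of step 2 of `SIEVE` and condition on all earlier iterations. Let $z$ be a fresh tree and $R=\bigcup_t\mathrm{Cand}(z,h_t(z))$. With probability at least $1-3B/n$ over $z$ and the current iteration, every $h_t(z)$ lies in $G$ and $|R\cap G|\le W$.*

*Proof.* Put $R_{n+1}=R$. The sets $R_1,\dots,R_{n+1}$ are i.i.d. and independent of $V$. Each has at most $L=(T+1)W^2$ nodes.

**Counting selections.** Consider selections from all $n+1$ sets. The nodes of $R_i$ at one depth form a fork. Fix an index set $I$ and a depth for each index in it. By Lemma A.1, at most $K^{|I|}((n+1)L+1)^{d_K}$ such selections are feasible for $\Pi$. Also $(n+1)L+1\le\lambda^7$. Summing over the depths and over $I$ gives

$$\sum_{\sigma\text{ feasible for }\Pi}\lambda^{-|\sigma|}\ \le\ \Big(1+\frac{(T+1)K}\lambda\Big)^{n+1}\lambda^{7d_K}\ \le\ e\lambda^{7d_K}\ \le\ \lambda^B.\tag{3}$$

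**The expert survives.** Condition on $R_1,\dots,R_n$. Take a sequence of $n$ fresh demonstrations, and let $V_i$ be the set of policies that follow the first $i$ of them. The sequence $\Phi(V_i)$ is nonincreasing. By (3), $\Phi(V_0)\le\lambda^B$. Also $\Phi(V_n)\ge1$, because $\pi_E\in V_n$ makes the empty selection feasible.

Hence $\Phi(V_{i+1})\le\Phi(V_i)/\lambda$ for at most $B$ values of $i$. The pair $(V,V[h_T(z)])$ has the same law as $(V_\tau,V_{\tau+1})$, so

$$\Pr[h_T(z)\notin G]\le B/n.$$

Shortening $h$ enlarges $V[h]$, so $G$ is closed under prefixes. Thus $h_T(z)\in G$ implies $h_t(z)\in G$ for every $t$.

**Few nodes survive.** Condition on $V$. Let $\Phi^+$ be the potential (2) built from all $n+1$ sets, and let $\Phi^{-i}$ omit $R_i$. Splitting selections according to their use of index $i$ gives

$$\Phi^+(V)=\Phi^{-i}(V)+\lambda^{-2}\sum_{h\in R_i}\Phi^{-i}(V[h]).\tag{4}$$

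Call $i$ *crowded* if more than $W$ nodes $h\in R_i$ satisfy $\Phi^{-i}(V[h])>\Phi^{-i}(V)/\lambda$. Since $W=\lambda^3$, the second term in (4) exceeds the first whenever $i$ is crowded.

With all the sets held fixed, draw a selection $\sigma$ feasible for $V$ with probability $\lambda^{-2|\sigma|}/\Phi^+(V)$. By (4), it uses each crowded index with probability more than $1/2$. On the other hand, Jensen's inequality, (3) and $\Phi^+(V)\ge1$ give

$$\lambda^{\mathbb E|\sigma|}\le\mathbb E\,\lambda^{|\sigma|}\le\lambda^B.$$

So $\mathbb E|\sigma|\le B$, and at most $2B$ indices are crowded. By exchangeability, index $n+1$ is crowded with probability at most $2B/(n+1)$. That event is exactly $|R\cap G|>W$. A union bound completes the proof. ∎

### A.4 Proof of Theorem 3.3

**The search finds the expert.** Call $z$ *good for $w$* if $h_{\min\{t+w,T\}}(z)\in\mathrm{Search}_w(z,h_t(z))$ for all $t$. Every tree is good for $1$.

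Suppose $z$ is good for $w$ and $u$, and the conclusion of Lemma A.3 holds for $z$ in the iteration that builds $\mathrm{Search}_{w+u}$. For each $t$, the node $h_{\min\{t+w+u,T\}}(z)$ then lies in $\mathrm{Cand}(z,h_t(z))\cap G$. This set is contained in $R\cap G$, so it has at most $W$ elements. Hence $z$ is good for $w+u$.

There are at most $bj$ iterations. A fresh tree is therefore good for $b^j\ge T$ except with probability $3bjB/n\le\epsilon/3$.

**The gap.** Condition on step 2, and let $J^-(\pi,f)$ be the expected score of $(\pi,f)$ in one fresh tree. The score is either $0$ or the reward of the trajectory of $\pi$ in that tree, so $J^-\le J$. By the previous paragraph, $\mathbb Ee_0\le\epsilon/3$ in Lemma A.2. Using $\lceil18\epsilon^{-2}\log(2|\mathcal F|)\rceil$ demonstrations for $\hat J_E$ gives $2\,\mathbb Ee_2\le\epsilon/3$.

To bound $e_1$, consider one of the $m$ trees with a nonempty output. Add to its output every node that leaves the union of the returned paths at its last action. The result is a fork of size at most $WT|\mathcal A|$ in which every policy follows exactly one member. That member determines the policy's scores.

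By Lemma A.1 with $K=1$, the pairs $(\pi,f)$ produce at most $|\mathcal F|(mWT|\mathcal A|+1)^{d_1}$ score vectors on the $m$ trees. Symmetrization and Hoeffding's maximal inequality give

$$\mathbb Ee_1\le2\sqrt{\frac{2\log(2|\mathcal F|)+2d_1\log(mWT|\mathcal A|+1)}m}.$$

Since $1/\epsilon\le\lambda$, some $m=(\lambda(d_1+1))^{O(1)}\log(2|\mathcal F|)$ makes $2\,\mathbb Ee_1\le\epsilon/3$. Lemma A.2 then gives $\mathbb E\,\mathrm{Gap}\le\epsilon$.

**The budget.** Step 2 uses at most $2nbj=O((bj)^2(d_K+1)/\epsilon)$ demonstrations.

Let $c_w$ bound the number of probes in a call to $\mathrm{Search}_w$, or to the $\mathrm{Cand}$ that defines it. Testing membership in $G$ needs no probes. So we may take $c_1=1$ and $c_{w+u}=c_w+Wc_u$. It follows that $c_{bu}\le bWc_u$, and every call costs at most $(bW)^j$ probes. Therefore

$$M\le\big(nbj(T+1)+2m\big)(bW)^j.$$

Finally, $b,j\le T$ and $d_K\le d_1$, so $\lambda$ is polynomial in $|\mathcal A|KT(d_1+1)/\epsilon$. ∎

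### A.5 Proof of Corollary 3.4 and of the Example

Let $K=2M_0+1$. Since $\epsilon<1/(2e)<1/4$, Theorem 3.2 gives

$$d_K\le2e\epsilon(N_0+1),\qquad d_1\le2(N_0+M_0).$$

Substitute these bounds into Theorem 3.3. For $b=2$ we have $j=\lceil\log_2T\rceil$, and for $b=\lceil T^{\alpha/2}\rceil$ we have $j\le\lceil2/\alpha\rceil$. ∎

In the example, the forks $\{(x,0),(x,1)\}$ at the $v$ initial states show that $d_1\ge v$. A single fork containing all action strings shows that $d_K\ge1$ for $K<2^T$. Also $d_1\le\log_2|\Pi|\le vT$, because a witness of size $n$ has at least $2^n$ tuples.

Now suppose there is a witness of size $2$, without terminal states. Choose a tuple that contains a deepest history $g$, say in coordinate $2$. In every tuple sharing $g$, the actions in coordinate $1$ differ from those of $g$ in at most $2c$ positions. Distinct members of a fork give distinct sets of positions. So at most $(T+1)^{2c}$ tuples share $g$, which forces $K<(T+1)^{2c}$.

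### A.6 Proof of Theorem 3.5

**Coverage.** The posterior predictions telescope:

$$\prod_{i=1}^Nq_{i-1}(\xi_i)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\prod_{i=1}^N\pi(\xi_i)\ \ge\ \frac1{|\Pi|}\prod_{i=1}^N\pi_E(\xi_i).$$

Let $\rho=\pi_E(\xi)/q(\xi)$ for a fresh expert trajectory $\xi$. The transition probabilities cancel, so $\rho$ is the likelihood ratio between the two trajectory laws. Taking logarithms and expectations above, and using the convexity of $-\log$, gives $\mathbb E\log\rho\le\log|\Pi|/N$. We also have $\mathbb E[1/\rho]\le1$.

The function $\log x-1+1/x$ is nonnegative, and it exceeds $\log(\kappa/e)>0$ for $x>\kappa$. Markov's inequality gives

$$\Pr[\rho>\kappa]\le\frac{\log|\Pi|}{N\log(\kappa/e)}.$$

**Estimation.** Given the demonstrations, let $J^-$ be the mean of $\hat J$. Writing $P(\xi)$ for the product of the transition probabilities along $\xi$,

$$J^-(\pi,f)=\sum_\xi P(\xi)\min\{\pi(\xi),\kappa q(\xi)\}f(\xi)\le J(\pi,f).$$

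It follows that $\mathbb Ee_0\le\Pr[\rho>\kappa]$.

Each summand of $\hat J$ lies in $[0,\kappa]$ and has mean at most $1$, so its variance is at most $\kappa$. Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2) gives

$$\mathbb Ee_1\le\sqrt{\frac{2\kappa\Lambda}M}+\frac{\kappa\Lambda}{3M}=\sqrt{\frac2N}+\frac1{3N}\le\frac2{\sqrt N}.$$

Apply Lemma A.2 and note that $4+\sqrt{2\log(2|\mathcal F|)}\le7\sqrt{\log(2|\mathcal F|)}$. ∎

### A.7 Proof of Theorem 3.6

We use combination locks whose combinations form a Reed–Solomon codeword. Let $Q=2^\ell$, identify $\mathbb F_Q$ with $\{0,1\}^\ell$, and draw a polynomial $\theta$ of degree less than $k$ over $\mathbb F_Q$ uniformly at random.

The nonterminal states are pairs $(x,y)$, where $x\in\mathbb F_Q$ and $y$ is a bit string shorter than $\ell$. With probability $p$, an episode starts at a uniform $x$ with $y$ empty. Otherwise it starts at $\mathsf{goal}$. Each action appends a bit to $y$. After $\ell$ bits, the MDP moves to $\mathsf{goal}$ if $y=\theta(x)$ and to $\mathsf{fail}$ otherwise. Both terminal states are absorbing.

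The policy $\pi_\theta$ plays bit $|y|+1$ of $\theta(x)$. The class consists of these $Q^k$ policies, and the expert is $\pi_\theta$.

Let $E$ be the event that fewer than $k$ demonstrations start in a lock. The values of $\theta$ at any $k$ distinct points are independent and uniform. So on $E$, given the demonstrations, $\theta(x)$ is uniform at each undemonstrated $x$. The test episode starts at such an $x$ with probability at least $p(1-(k-1)/Q)$.

Each rollout checks at most one guess of one value $\theta(x)$, and so does the test episode. Fix the demonstrations and all randomness other than $\theta$. Until a guess at an undemonstrated point succeeds, these guesses follow a fixed sequence of length at most $M+1$. By a union bound, one of them succeeds with probability at most $(M+1)/Q$. Therefore

$$\mathbb E\,\mathrm{Gap}\ge p\,\Pr[E]\Big(1-\frac{M+k}Q\Big).$$

Set $\delta=k^{-1/3}$ and $p=(1-\delta)\min\{1,k/N\}$. The number of demonstrations that start in a lock has mean at most $(1-\delta)k$ and variance at most $k$. Chebyshev's inequality gives $\Pr[E]\ge1-1/(\delta^2k)=1-\delta$. ∎

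### A.8 Proof of Corollary 3.7

**Part (a).** The upper bound follows from Theorem 3.5, because $\log(M/(eN\Lambda))\ge\frac12\log M$.

For the first term of the lower bound, take $\ell=\lceil\log_2M\rceil+2$ and $k=\lfloor\log_2|\Pi|/\ell\rfloor$. Then $k\le\Lambda\le M$, so $(M+k)/2^\ell\le1/2$. If $k\ge8$, Theorem 3.6 gives a gap of at least $\frac18\min\{1,k/N\}$, as required. If $k<8$, the first term is $O(1/N)$ and is dominated by the second.

For the second term we use Assouad's method. Let $v=\lfloor\log_2|\mathcal F|\rfloor$ and $\gamma=\min\{1/2,\sqrt{v/(8N)}\}$. The first state is uniform on $[v]$. For $\theta\in\{\pm1\}^v$, the expert plays $1$ in state $i$ with probability $p_i=(1+\gamma\theta_i)/2$, and plays $0$ at all later steps. The dynamics do not depend on $\theta$, so rollouts are uninformative.

Take the $2^v$ rewards $\mathbf 1[a_1=y_{s_1}]$ for $y\in\{0,1\}^v$. If the learner's output plays $1$ in state $i$ with probability $\hat p_i$, its gap is $\frac1v\sum_i|p_i-\hat p_i|$.

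The laws of the demonstrations under two values of $\theta$ that differ in one coordinate have KL divergence

$$\frac Nv\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4N\gamma^2}v\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of $p_i$ differ by $\gamma$, so $\mathbb E|p_i-\hat p_i|\ge\gamma/4$ for uniform $\theta$. The larger of our two lower bounds is at least half their sum, which proves (a).

**Part (b).** Let $N^*=\log|\Pi|/(\epsilon\log M)$, which tends to infinity, and fix $\eta\in(0,1)$.

For $N=\lceil(1+\eta)N^*\rceil$ we have $\log(eN\Lambda)=O(\log\log|\Pi|)=o(\log M)$. Theorem 3.5 then bounds the gap by $\epsilon/(1+\eta)+o(1)$, which is eventually below $\epsilon$.

For the converse, take $\ell=\lceil\log_2(M\log M)\rceil$ and $k=\lfloor\log_2|\Pi|/\ell\rfloor$. Eventually $\ell\le T$ and $k\le M$. Moreover $k=(1+o(1))\epsilon N^*\to\infty$ and $(M+k)/2^\ell\to0$. For $N\le(1-\eta)N^*$, Theorem 3.6 gives a gap of at least $(1-o(1))\min\{1,\epsilon/(1-\eta)\}$, which eventually exceeds $\epsilon$. ∎

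### A.9 Proof of Theorem 4.1

Let $x_1,\dots,x_v$ be the shattered states, and let $x_0$ be the state where the shattering policies agree. Place $\lfloor T/(2\ell)\rfloor$ disjoint blocks of $\ell$ consecutive timesteps in the first half of the horizon.

For each $i\in[v]$ and each block, form a fork as follows. Its histories show $x_0$, with the common action, until the block begins. They then show $x_i$ for $\ell$ steps, with arbitrary binary actions. This gives

$$n_0=v\lfloor T/(2\ell)\rfloor\ge\frac{vT}{4\ell}$$

forks, each with $2^\ell\ge2M+2$ members.

A time-varying policy can label $x_1,\dots,x_v$ independently at each timestep, so every tuple in the product of these forks is followed by a policy in $\Pi$. The product is therefore a witness for $K=2M+1$.

Apply the construction of A.2 to $\min\{n_0,N+1\}$ of these forks. The learner fails with probability at least $\frac1{2e}\min\{1,n_0/(N+1)\}$. Under each index, the expert earns the largest possible total reward, which is at least $T/2$. The learner earns the same amount when it succeeds and nothing when it fails. Multiplying the failure probability by $T/2$ proves the theorem. ∎
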